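# NEARLY TIGHT ORACLE BOUNDS FOR INTEGER PROBLEMS GIVEN BY VERIFICATION ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear optimization over a set $S\subset\mathbb Z^n$ which lies in a box whose side lengths sum to at most $U\ge n$ and is accessible only through feasibility and verification oracles. Chubanov's simplex method solves this problem by traversing at most $U$ edges, with about $n$ binary searches per edge. We show that a factor of $\sqrt n$ can be saved and that, up to logarithmic factors, no further saving is possible in general. A randomized simplex method needs $O(\sqrt n\,U\log^{3/2}(UC))$ oracle calls, where $C$ bounds the coefficients of the initial and the target objective. For $n^3\le U\le 2^{n^{1/4}}$, every randomized algorithm needs $\Omega(\sqrt n\,U/\log^2U)$ calls, even if $C=1$. If $S$ is the set of all integer points of an unknown polytope in $[0,\Delta]^n$, then $\Omega(n\Delta/\log^6(n\Delta))$ calls are still necessary, provided that $n$ exceeds a constant multiple of $\log^6(n\Delta)$. Hence, in the oracle model, verification and optimization are not polynomially equivalent for integer programs.

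**Key words:** integer programming, verification oracle, oracle complexity, simplex method, zonotope.

## 1. Introduction and formulation of the main results

The subject of this paper is the problem

$$\max\{c^Tx: x\in S\},\tag{1.1}$$

where $c\in\mathbb Z^n$ and $S\subset\mathbb Z^n$ is an unknown subset of a known box with integer side lengths $\Delta_1,\dots,\Delta_n$. The input includes a point $x^0\in S$ and a vector $c^0\in\mathbb Z^n$ whose only maximizer over $S$ is $x^0$. We measure an instance by $n$ and by integers

$$U\ge\max\{2,\ n,\ \Delta_1+\dots+\Delta_n\},\qquad C=\max\{1,\|c\|_\infty,\|c^0\|_\infty\}.$$

An algorithm learns about $S$ through *calls*. A call is a pair $(x,y)\in\mathbb Z^n\times\mathbb Q^n$. It has three possible answers:

- $x\notin S$;
- $x\in S$, but $x$ does not maximize $y$ over $S$;
- $x$ maximizes $y$ over $S$.

Thus a call combines the feasibility oracle and the verification oracle of Chubanov [6]. As in [6], a *simplex method* is an algorithm which reaches an optimal vertex along edges of $\mathrm{conv}(S)$, not necessarily monotonically. We say that a randomized algorithm *solves* an instance if it returns an optimal solution with probability at least $2/3$. Calls are counted in the worst case.

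Schulz [13] proved that polynomially many calls suffice for binary sets. For general sets, Chubanov [6] gave a simplex method which traverses at most $U$ edges. It determines each edge by $n$ binary searches, so the resulting bound on the number of calls is at least of order $nU$. He asked whether the pseudopolynomial dependence on the box can be replaced by a polynomial one. Our first two theorems show how far his bound can be improved.

**Theorem 1.1.** *Let $n$ be sufficiently large and $n^3\le U\le 2^{n^{1/4}}$. Every randomized algorithm which solves all instances with parameters $n$, $U$, and $C=1$ makes*

$$\Omega\left(\frac{\sqrt n\,U}{\log^2U}\right)$$

*calls. This holds even if $S$ is known to be the vertex set of a polytope.*

**Theorem 1.2.** *There is a randomized simplex method which solves every instance of (1.1) in*

$$O\left(\sqrt n\,U\log^{3/2}(UC)\right)$$

*calls. Its running time per call is polynomial in $n$ and $\log(UC)$.*

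The sets in Theorem 1.1 need not contain all integer points of their convex hulls. When a set does contain them, the feasibility oracle can explore the interior of the polytope, and one might hope to avoid a long walk on the boundary. This is not possible in general.

**Theorem 1.3.** *There is a constant $\kappa>0$ with the following property. Let $n\ge2$ and $\Delta\ge1$ be integers with $\log^6(n\Delta)\le\kappa n$. Every randomized algorithm which solves (1.1) whenever $S$ is the set of all integer points of a polytope in $[0,\Delta]^n$ makes*

$$\Omega\left(\frac{n\Delta}{\log^6(n\Delta)}\right)$$

*calls. This holds even for $x^0=\mathbf 0$, $c^0=-\mathbf 1$, and $c=\mathbf 1$.*

**Corollary 1.1.** *No algorithm solves (1.1) for the integer points of all polytopes in $[0,\Delta]^n$ in a number of calls polynomial in $n$, $\log\Delta$, and $\log C$.*

*Proof.* Apply Theorem 1.3 with $n=\lceil\log^7\Delta\rceil$ and let $\Delta$ grow. ∎

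This answers Chubanov's question in the oracle model. The variant in which the algorithm also receives a list of constraints defining $S$, mentioned in [6] as well, is not settled here. Such a list determines $S$, whereas our lower bounds allow unlimited computation.

Much is known about paths on lattice polytopes. Short paths are constructed by Del Pia and Michini [8] and by Black [2]. Deza, Pournin, and Sukegawa [9] construct lattice zonotopes of large diameter, and Black [3] shows that monotone diameters can be exponential already in $[0,3]^n$. Such lower bounds concern algorithms which follow edges, while ours concern all algorithms. Moreover, no lower bound on the diameter can give Theorem 1.1, since the diameter is at most $U$.

Oracle lower bounds are known for convex integer optimization with separation oracles (see Basu [1]) and for linear optimization over convex bodies with membership oracles (Vempala [15]). Those models have no verification oracle. The difference is essential: by [13], a verification oracle makes all binary instances easy.

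Several of our tools have precedents. The random path of objectives in Section 3 follows Bonifas and Dadush [5] and Dadush and Hähnle [7], who count its crossings. Black and Criado [4] bound the size of random shadows in terms of geometric diameter and edge lengths. We estimate the Euclidean length of the path of vertices, and show that short edges can be identified with few calls. Perturbation by a uniform vector from a cube is familiar from Kalai and Vempala [11]. Lemma 3.1 is an isolation argument in the spirit of [12], and Lemma 4.1(b) adapts the dual certificates of sparse recovery [10].

## 2. Notation and notions used

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The *distance* between sets $I$ and $I'$ is the cardinality of their symmetric difference $I\triangle I'$. Linear functions are identified with their coefficient vectors. Note that $\|x-x'\|_1\le U$ for all $x,x'\in S$.

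The *wall* of an edge $[x,x+g]$ of $\mathrm{conv}(S)$ is the cone of all objectives for which the whole edge is optimal. It has dimension $n-1$ and is orthogonal to $g$.

The lower bounds use integers $N\ge D\ge2$. For $\alpha\in\mathbb R^N$ and $I\subseteq[N]$, put

$$I(\alpha)=\{j:\alpha_j>0\},\qquad \mathrm{loss}_\alpha(I)=\sum_{j\in I(\alpha)}\alpha_j-\sum_{j\in I}\alpha_j=\sum_{j\in I\triangle I(\alpha)}|\alpha_j|.$$

Let $\theta(\alpha)$ be the sum of the $D$ smallest numbers $|\alpha_j|$. If $J$ is a set of $D$ indices attaining this sum, we call the family

$$\{I(\alpha)\triangle J':J'\subseteq J\}$$

a *cheap cube* of $\alpha$. It has $2^D$ members, each of loss at most $\theta(\alpha)$. We call $\alpha$ *generic* if it has no zero component.

When vectors $g_1,\dots,g_N$ are given, we write $X(I)=\sum_{j\in I}g_j$.

## 3. A simplex method which exploits short edges

Let $\varepsilon=1/(2U)$. For $\xi\in[-1,1]^n$, consider the path of objectives consisting of two segments with the corners

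$$c^0+\varepsilon\xi,\qquad c+C\xi,\qquad c+\varepsilon\xi.\tag{3.1}$$

We have $|\varepsilon\xi^T(x-x')|\le1/2$ for $x,x'\in S$. Therefore $x^0$ is the only maximizer at the first corner, and every maximizer at the last corner solves (1.1). Each segment has the form

$$y(t)=a(t)+s(t)\xi,\qquad 0\le t\le1,$$

where $a$ and $s$ are affine and $s$ runs between $\varepsilon$ and $C$. Its direction $e=y(1)-y(0)$ satisfies $\|e\|_\infty\le3C$.

The path is in *general position* if each corner has one optimal vertex and no point of the path has three. In this case the optimal vertices form a path in the 1-skeleton of $\mathrm{conv}(S)$, which we denote by $P(\xi)$.

From now on, $\xi$ is uniformly distributed in $[-1,1]^n$. The following lemma, proved in the appendix, allows us to work with short rational numbers.

**Lemma 3.1.** *The path (3.1) is almost surely in general position. There is an integer $q=(UC)^{O(1)}$ with the following property. If $\xi'$ is obtained by rounding $\xi$ down to multiples of $1/q$, then, with probability at least $0.9$, the path for $\xi'$ is in general position and $P(\xi')=P(\xi)$.*

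**Lemma 3.2.** *The expected Euclidean length of $P(\xi)$ is at most $2U\sqrt{3\ln(2UC)}$.*

*Proof.* Consider one segment, and let $g$ range over the edge vectors traversed along it. Each satisfies $g^Te>0$, and the vectors $g$ add up to a difference of two points of $S$. Hence

$$\sum_g g^Te\le3CU.\tag{3.2}$$

We will show that

$$\mathbb E\sum_g\frac{\|g\|^2}{g^Te}\le\frac{U\ln(2UC)}{C}.\tag{3.3}$$

The Cauchy–Schwarz inequality then gives $\mathbb E\sum_g\|g\|\le U\sqrt{3\ln(2UC)}$, as required.

Fix an edge with vector $g$ and wall $F$, and put $K_t=a(t)+s(t)[-1,1]^n$. The segment meets $F$ only if $\xi$ is in the image of the map

$$(t,y)\mapsto\frac{y-a(t)}{s(t)},\qquad t\in[0,1],\quad y\in F\cap K_t.$$

The derivative of this map in $t$ is $-e/s(t)$, where $e$ is evaluated at the image point. Along $F$, the map scales by $1/s(t)$. So its Jacobian has absolute value $|g^Te|/(\|g\|s(t)^n)$. By a change of variables, the contribution of this edge to the left-hand side of (3.3) is at most

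$$\int_0^1\frac{\|g\|\,\mathrm{vol}_{n-1}(F\cap K_t)}{(2s(t))^n}\,dt.\tag{3.4}$$

Let $\pi_i$ be the projection along the $i$th coordinate axis. It multiplies volumes in $F$ by $|g_i|/\|g\|$. Therefore

$$\|g\|\,\mathrm{vol}_{n-1}(F\cap K_t)=\sum_{i=1}^n|g_i|\,\mathrm{vol}_{n-1}(\pi_i(F\cap K_t)).$$

On almost every line parallel to the $i$th axis, the $i$th coordinate of the optimal vertex is nondecreasing and jumps by $|g_i|$ at each wall crossed. These jumps total at most $\Delta_i$. Integrating over the lines meeting $K_t$, we see that the numerators in (3.4), summed over all edges, total at most $U(2s(t))^{n-1}$. So the left-hand side of (3.3) is at most

$$\int_0^1\frac{U\,dt}{2s(t)}=\frac{U\ln(C/\varepsilon)}{2(C-\varepsilon)}\le\frac{U\ln(2UC)}{C}.\qquad∎$$

It remains to identify an edge at a cost depending on its length. Suppose that exactly two vertices $x$ and $x+g$ are optimal for a rational objective $y^*$, and let $R$ be a common denominator of the components of $y^*$. Every other vertex is worse by at least $1/R$. For a nonzero integer vector $u$, put

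$$y^*[u]=y^*+\frac{u}{2RU\|u\|_\infty}.$$

Then $x$ is optimal for $y^*[u]$ if and only if $g^Tu\le0$. Otherwise $x+g$ is the only optimum. Hence two calls determine the sign of $g^Tu$. We call this a *sign test*.

**Procedure 3.1.**

**Input:** $x$ and $y^*$ as above.
**Output:** The vertex $x+g$.

1. Find the support of $g$ by recursively halving $[n]$. Discard a set $J$ whenever the sign test gives $g^Tu=0$ for the vector with $u_i=(U+1)^i$ for $i\in J$ and $u_i=0$ elsewhere.
2. Fix $k$ in the support and find the sign of $g_k$. For every other $i$ in the support, find $g_i/g_k$ by binary search with sign tests.
3. Let $d$ be the primitive integer vector in the direction of $g$. For $r=1,2,\dots$, make the call $(x+rd,\ y^*[d])$. Return the first point declared optimal.

**Lemma 3.3.** *Procedure 3.1 is correct and makes $O(\|g\|_1\log U)$ calls.*

*Proof.* Since $|g_i|\le U$, the test in Step 1 gives zero exactly when $g$ vanishes on $J$. Thus Step 1 makes $O(\log(2n))$ calls per nonzero component.

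A sign test with a vector supported on $\{i,k\}$ compares $g_i/g_k$ with a given rational number. The numerator and the denominator of this ratio are at most $U$ in absolute value, so $O(\log U)$ tests determine it.

Step 3 stops at $x+g$ after at most $\|g\|_\infty$ calls. ∎

*Proof of Theorem 1.2.* Draw $\xi'$ and follow the path (3.1) for $\xi'$, starting at $x^0$. If the current vertex is optimal at the end of the current segment, that segment is finished.

Otherwise, let $t^*$ be the last time at which the current vertex is optimal. It solves $g^Ty(t^*)=0$, where $g$ is the next edge vector. Since $2Uq\,y(0)$ and $2Uq\,e$ are integer vectors, the denominator of $t^*$ is at most $6CU^2q$. As in [6, Lemma 3.1], binary search and continued fractions find $t^*$ in $O(\log(UC))$ calls. Procedure 3.1, applied to $y(t^*)$, then gives the next vertex.

An edge $g$ thus costs $O(\|g\|_1\log(UC))$ calls, and $\|g\|_1\le\sqrt n\|g\|$. By Lemmas 3.1 and 3.2 and Markov's inequality, with probability at least $0.8$ the path is in general position and $P(\xi')$ has length $O(U\sqrt{\log(UC)})$. We stop the algorithm when it exceeds the resulting bound on the number of calls. All numbers used have size polynomial in $n$ and $\log(UC)$. ∎

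## 4. Hiding vertices

Both lower bounds are obtained by deleting most vertices of a polytope at random. The remaining vertices will be too rare to be guessed, yet so well distributed that a verification depends only on nearby ones.

**Lemma 4.1.** *Let $\alpha\in\mathbb R^N$ and $\theta=\theta(\alpha)$.*

*(a) If $\theta>0$, $\lambda\in[0,1]^N$, and $\sum_j\lambda_j|\alpha_j|\le\theta$, then $\|\lambda\|_1\le2D$. In particular, if $\theta>0$, every set of loss at most $\theta$ is within distance $2D$ of $I(\alpha)$.*

*(b) Let $g_1,\dots,g_N$ have components in $\{0,\pm1\}$, with $\|g_j\|^2=w$ and $|g_j^Tg_k|<w/(4D)$ for $j\ne k$. Suppose that $\theta>0$ and $\mathrm{loss}_\alpha(I)\le\theta$. Then there is a vector $\delta$ with $\|\delta\|_\infty\le5D\|\alpha\|_\infty/w$ such that $\alpha_j+g_j^T\delta$ is positive for $j\in I$ and negative for $j\notin I$.*

*(c) If $\tilde\alpha$ is sufficiently close to $\alpha$, then every member $I$ of a cheap cube of $\tilde\alpha$ satisfies $\mathrm{loss}_\alpha(I)\le\theta$.*

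*Proof.* Let $a$ be the $D$th smallest number $|\alpha_j|$ and $E=\{j:|\alpha_j|<a\}$. Then $|E|<D$ and $\theta\le Da$.

(a) Here $a>0$. The indices in $E$ contribute less than $D$ to $\|\lambda\|_1$, and the others contribute at most $\theta/a\le D$.

(b) Let $F=E\cup(I\triangle I(\alpha))$. As in (a), $|F|\le2D$. Also, $\sum_{j\in F}|\alpha_j|\le2Da$. The Gram matrix $\Gamma$ of the vectors $g_j$, $j\in F$, satisfies $\|\Gamma t\|_1\ge(w/2)\|t\|_1$ for all $t$. So these vectors are linearly independent, and the solution of $\Gamma t=-\alpha_F$ has $\|t\|_1\le4Da/w$.

Put $\delta^0=\sum_{j\in F}t_jg_j$. Then $\|\delta^0\|_\infty\le4Da/w$, and $\alpha_j+g_j^T\delta^0=0$ for $j\in F$. For $j\notin F$ we have $|g_j^T\delta^0|<a\le|\alpha_j|$, so the sign of $\alpha_j$ is preserved. By linear independence, an arbitrarily small change of $\delta^0$ produces the required signs on $F$.

(c) For $\tilde\alpha$ close to $\alpha$, any $D$ indices attaining $\theta(\tilde\alpha)$ also attain $\theta(\alpha)$. Moreover, $I(\tilde\alpha)$ and $I(\alpha)$ differ only in indices with $\alpha_j=0$. ∎

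Now let $T\subset\mathbb Z^n$ be a finite set, some of whose points carry a *label* $I\subseteq[N]$. A point has at most one label, but several points may share a label. Fix a family $\mathcal K$ of subsets of $[N]$ and put

$$p=2^{-D/2}.$$

Let $\mathcal H$ be the random family which contains $\mathcal K$ and contains every other subset of $[N]$ independently with probability $p$. Define $S(\mathcal H)$ by deleting from $T$ all labelled points whose labels are not in $\mathcal H$.

Fix also a list of at most $2^{1/p}$ cheap cubes. We call $\mathcal H$ *good* if it meets each of them. The probability that $\mathcal H$ is not good is at most

$$2^{1/p}(1-p)^{2^D}\le(2/e)^{1/p}.\tag{4.1}$$

An objective $y$ is *local* if, as $\mathcal H$ ranges over the good families, the answer to each call $(x,y)$ for $S(\mathcal H)$ behaves as follows:

- if $x$ has no label, the answer does not depend on $\mathcal H$;
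- if $x$ has label $I$, the answer is determined by the members of $\mathcal H$ within distance $4D$ of $I$.

For example, $y$ is local if its optimal value does not depend on $\mathcal H$.

**Lemma 4.2.** *Let $y$ be an objective. Suppose that $W\in\mathbb R$ and $\alpha\in\mathbb R^N$ do not depend on $\mathcal H$ and that, with $\theta=\theta(\alpha)$,*

*(i) every point with label $I$ has value at most $W-\mathrm{loss}_\alpha(I)$;*

*(ii) every unlabelled point of $T$ has value at most $W$, and less than $W-\theta$ if $\theta>0$;*

*(iii) for good $\mathcal H$, some point of $S(\mathcal H)$ has value at least $W-\theta$.*

*Then $y$ is local. If $\theta>0$ and $\mathcal H$ is good, every optimal point has a label within distance $2D$ of $I(\alpha)$.*

*Proof.* Let $\mathcal H$ be good. If $\theta=0$, the optimal value is $W$. If $\theta>0$, only points with labels of loss at most $\theta$ can be optimal. By Lemma 4.1(a), these labels are within distance $2D$ of $I(\alpha)$, and hence within distance $4D$ of each other. To answer a call at such a point, it suffices to know which of these labels are in $\mathcal H$. At any other point, it suffices to know whether the point is feasible. ∎

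A *hit* is a call at a labelled point whose label is in $\mathcal H$.

**Lemma 4.3.** *Suppose that all objectives are local. Consider a deterministic algorithm which makes at most $Q$ calls and whose input does not depend on $\mathcal H$. With probability at least $1-Qp-(2/e)^{1/p}$, the family $\mathcal H$ is good and the label of every hit either belongs to $\mathcal K$ or is within distance $4D$ of the label of an earlier hit.*

*Proof.* For good $\mathcal H$, the answer to a hit is a function of the members of $\mathcal H$ within distance $4D$ of its label. Extend these functions arbitrarily to all families. Answer calls at unlabelled points as for good families, and declare points with labels outside $\mathcal H$ infeasible. This defines an oracle for every $\mathcal H$, and it is the true oracle when $\mathcal H$ is good.

Run the algorithm with this oracle for at most $Q$ calls, exposing $\mathcal H$ as follows. At a call with label $I$, expose whether $I\in\mathcal H$. If it is, expose the membership of all sets within distance $4D$ of $I$. The exposed information determines all answers so far.

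Consider a call whose label is outside $\mathcal K$ and farther than $4D$ from the labels of all earlier hits. This label is either unexposed or already known to be outside $\mathcal H$. So the call is a hit with conditional probability at most $p$. A union bound and (4.1) finish the proof. ∎

## 5. A lower bound for vertex sets

By Section 3, an instance matching Theorem 1.2 should force about $U/\sqrt n$ steps, each changing a constant fraction of the coordinates. We take a zonotope with this many random generators. It does not fit into the box, so we use only vertices in which the generators largely cancel. We then extend these vertices to the boundary of the box in a way which creates no shortcuts.

Let $n$ and $U$ be as in Theorem 1.1, and let $m\in\{n-2,n-1\}$ be even. We work in $\mathbb Z^{m+1}$, adding a zero coordinate if necessary. Put

$$D=\lceil10\log U\rceil,\qquad B=\left\lfloor\frac{\sqrt m}{100D}\right\rfloor,\qquad\Delta=\left\lfloor\frac U{6n}\right\rfloor,\qquad N=B\Delta.$$

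Then $D=O(n^{1/4})$, $B=\Omega(n^{1/4})$, and $p\le U^{-5}$.

Choose $g_j\in\{-1,1\}^m$ and $b_j\in\{1,3,\dots,2B-1\}$, $j\in[N]$, uniformly and independently. For $y$ in the cube $K=[-1,1]^m$, put

$$\alpha_j(y)=g_j^Ty-b_j,\qquad I(y)=I(\alpha(y)).$$

**Lemma 5.1.** *With probability $1-o(1)$ as $n\to\infty$, the following hold:*

*(G1) $|g_j^Tg_k|\le m/(20D)$ for all $j\ne k$;*

*(G2) $\|X(I(y))\|_\infty<\Delta$ for all $y\in K$;*

*(G3) $|I(y)|\ge N/12$ for all $y\in K$ with $\|y\|\ge4B$.*

The proof is in the appendix. Assume for now that (G1)–(G3) hold.

Call $y\in K$ generic if $\alpha(y)$ is generic. Two points of $K$ have the same *type* if they lie in the relative interior of the same face. Every $y\in K$ is a limit of generic points of its own type. Indeed, no $\alpha_j$ is constant on a face of positive dimension, and at a vertex of $K$ all $\alpha_j$ are odd.

For generic $y\in K$ and $I=I(y)$, define $v(y)=(x,z)\in\mathbb Z^m\times\mathbb Z$ by

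$$x_i=\begin{cases}\Delta y_i&\text{if }|y_i|=1,\\ X(I)_i&\text{otherwise,}\end{cases}\qquad z=-\sum_{j\in I}b_j-\|x-X(I)\|_1.$$

Give $v(y)$ the label $I$. We check below that this is well defined. Let $T$ consist of the points $v(y)$ and the unlabelled *bottom points* $\{-\Delta,\Delta\}^m\times\{-4m\Delta\}$.

Since $2BN\le m\Delta$, we have

$$T\subseteq[-\Delta,\Delta]^m\times[-4m\Delta,0].$$

The sides of this box sum to $6m\Delta\le U$.

Let $\mathcal K=\{I:|I|\ge N/12\}$. As the list of cubes, take all cheap cubes of $\alpha(y)$ for generic $y\in K$. There are at most $(N+1)^mN^D\le2^{1/p}$ of them, because $N$ hyperplanes cut $\mathbb R^m$ into at most $(N+1)^m$ regions.

**Lemma 5.2.** *The labels are well defined, all points of $T$ are vertices of $\mathrm{conv}(T)$, and all objectives are local.*

*Proof.* Consider an objective $(u,1)$ with $u\in\mathbb R^m$. Let $y\in K$ be obtained by truncating the components of $u$ to $[-1,1]$, and put

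$$\alpha=\alpha(y),\qquad W=\sum_{j\in I(y)}\alpha_j+\Delta\|u-y\|_1.$$

For a point $(x,z)=v(\tilde y)$ with $I=I(\tilde y)$, we have

$$u_ix_i-|x_i-X(I)_i|\le y_iX(I)_i+\Delta|u_i-y_i|,\qquad i\in[m].\tag{5.1}$$

Summing, we obtain

$$(u,1)^Tv(\tilde y)\le W-\mathrm{loss}_\alpha(I).\tag{5.2}$$

Equality holds if $\tilde y$ has the same type as $y$. A bottom point has value at most $\Delta\|u\|_1-4m\Delta\le W-3m\Delta$.

*Labels and vertices.* Given a generic $y\in K$, form $u$ by doubling those components of $y$ which equal $\pm1$. Then $v(y)$ has value $W$. If $v(\tilde y)$ also has value $W$, then $I(\tilde y)=I(y)$ by (5.2), and equality in (5.1) forces $v(\tilde y)=v(y)$. Thus $v(y)$ is a vertex and determines its label. The bottom points are vertices of the box.

*Locality.* If the last component of an objective is nonpositive, some bottom point is optimal, so the objective is local. It remains to consider objectives $(u,1)$. Define $y$, $\alpha$, and $W$ as above, and take a generic $\tilde y$ of the same type as $y$ and sufficiently close to it.

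If $\|y\|\ge4B$, then $I(\tilde y)\supseteq I(y)$ belongs to $\mathcal K$ by (G3) and has loss zero. So the optimal value is $W$ for every $\mathcal H$.

Let $\|y\|<4B$. We may assume that $\|\tilde y\|<4B$ too. Then

$$\|\alpha\|_\infty,\ \|\alpha(\tilde y)\|_\infty\le4B\sqrt m+2B\le\frac m{20D}.$$

In particular, $\theta(\alpha)<3m\Delta$. Hence conditions (i) and (ii) of Lemma 4.2 hold.

To prove (iii), let $\mathcal H$ be good and choose $I\in\mathcal H$ in a cheap cube of $\alpha(\tilde y)$. Restrict the vectors $g_j$ to the $w$ coordinates with $|\tilde y_i|<1/2$. At most $64B^2\le m/(20D)$ coordinates are removed, so $w\ge0.95m$. By (G1), the restricted inner products have absolute value at most $m/(10D)<w/(4D)$.

Apply Lemma 4.1(b) to $\alpha(\tilde y)$ and the restricted vectors. It gives a vector $\delta$ supported on the retained coordinates, with $\|\delta\|_\infty\le m/(4w)<1/2$, such that $\tilde y+\delta$ is generic and $I(\tilde y+\delta)=I$. The point $\tilde y+\delta$ lies in $K$ and has the same type as $y$. Therefore $v(\tilde y+\delta)\in S(\mathcal H)$ has value $W-\mathrm{loss}_\alpha(I)$. By Lemma 4.1(c), this is at least $W-\theta(\alpha)$. ∎

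Lemma 4.3 now forces an algorithm to move in small steps. We show that these steps reveal so much about the generators that a short sequence of answers cannot produce them.

*Proof of Theorem 1.1.* Take $S=S(\mathcal H)$ and

$$x^0=(\Delta\mathbf 1,-4m\Delta),\qquad c^0=(\mathbf 1,-1),\qquad c=(\mathbf 0,1).$$

This input does not depend on the random choices. Put

$$k=\left\lfloor\frac N{60D}\right\rfloor,\qquad Q=\left\lfloor\frac{km}6\right\rfloor=\Theta\left(\frac{\sqrt n\,U}{\log^2U}\right).$$

By averaging over the random bits of an algorithm, it suffices to show that a deterministic algorithm with fewer than $Q$ calls succeeds with probability $o(1)$. Append a call at its output. The algorithm is then a fixed ternary decision tree of depth at most $Q$.

Suppose that (G1)–(G3) and the conclusion of Lemma 4.3 hold. As $Qp=o(1)$, this has probability $1-o(1)$. Suppose also that the algorithm succeeds.

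For the objective $c$ we have $\alpha=-b$, so $I(\alpha)=\emptyset$ and $\theta(\alpha)>0$. By Lemma 4.2, the last call is a hit whose label has at most $2D$ elements. Trace this hit back through earlier hits, stopping just before a label in $\mathcal K$ is reached. We obtain hits with labels $I_1,\dots,I_s\notin\mathcal K$ such that

$$|I_1|\ge N/12-4D,\qquad|I_s|\le2D,\qquad|I_r\triangle I_{r+1}|\le4D.$$

The sets $I_r\triangle I_{r+1}$ cover at least $N/12-6D$ indices. Hence at least $k$ of them contain an index which occurs in none of the preceding ones.

By (G3), each of these hits is at a point $v(y)=(x,z)$ with $\|y\|<4B$. So fewer than $16B^2\le m/4$ components of $x$ equal $\pm\Delta$. The other components agree with those of $X(I(y))$.

Taking differences of consecutive hits, we see that the following objects exist:

1. a leaf of the decision tree;
2. $k$ pairs of points $(x^r,z^r)$, $(\tilde x^r,\tilde z^r)$ called on the way to this leaf, such that each set $M_r=\{i\in[m]:|x^r_i|<\Delta,\ |\tilde x_i^r|<\Delta\}$ has at least $m/2$ elements;
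3. vectors $\lambda^1,\dots,\lambda^k\in\{0,\pm1\}^N$ with at most $4D$ nonzero components each, such that each $\lambda^r$ is nonzero at an index $j_r$ where all preceding ones vanish.

These objects satisfy

$$\Big(\sum_j\lambda^r_jg_j\Big)_i=x_i^r-\tilde x_i^r,\qquad i\in M_r,\quad r=1,\dots,k.\tag{5.3}$$

We bound the probability that such objects exist, using the original, unconditioned distribution of the generators. Fix a choice of 1–3. This fixes the right-hand sides of (5.3), since the calls on the way to a leaf are determined by the tree.

The equations with index less than $r$ do not involve $g_{j_r}$. Given all other generators, the equations with index $r$ prescribe at least $m/2$ components of $g_{j_r}$. So (5.3) has probability at most $2^{-km/2}$.

The number of choices of 1–3 is at most

$$3^Q\left(Q^2(2N+1)^{4D}\right)^k=3^Q\,2^{O(kD^2)}=3^Q\,2^{o(km)}.$$

Since $3^Q\le2^{0.27km}$, the union bound gives probability $o(1)$. ∎

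## 6. A lower bound for the integer points of a polytope

If we delete only vertices from the set of integer points of a polytope, the remaining set still contains all integer points of its convex hull. To apply Section 4, we need a zonotope whose other integer points are never slightly suboptimal. Its generators are supplied by the next lemma, which is proved in the appendix.

**Lemma 6.1.** *Let $D$ be sufficiently large, $\Delta\le2^{D/10}$, $w=30D^3$, and $n_1=5400D^5$. There are vectors $g_1,\dots,g_\Delta\in\{0,1\}^{n_1}$ with $w$ ones each and pairwise inner products less than $D$ such that, for every real vector $r$,*

$$\|r\|_\infty\le\tfrac12,\quad\|r\|_1\le2D,\quad\sum_jr_jg_j\text{ integer}\quad\Longrightarrow\quad\sum_jr_jg_j=\mathbf 0.\tag{6.1}$$

Let $n$ and $\Delta$ be as in Theorem 1.3, and put $D=\lceil10\log(n\Delta)\rceil$. Place a copy of these vectors in each of $\lfloor n/n_1\rfloor$ disjoint blocks of coordinates. This gives $g_1,\dots,g_N\in\{0,1\}^n$, where

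$$N=\Delta\lfloor n/n_1\rfloor.$$

If $\kappa$ is small enough, then $D$ is sufficiently large and $N\ge4D$. The whole family satisfies (6.1), block by block, and it satisfies the hypothesis of Lemma 4.1(b). Put

$$Z=\Big\{\sum_jt_jg_j:t\in[0,1]^N\Big\}\subseteq[0,\Delta]^n,\qquad T=Z\cap\mathbb Z^n.$$

For $y\in\mathbb R^n$, let $\alpha_j(y)=g_j^Ty$ and $I(y)=I(\alpha(y))$. The vertices of $Z$ are the points $X(I(y))$ with $\alpha(y)$ generic. Such a vertex determines $I(y)$, the only set of loss zero, and we take this set as its label. All other points of $T$ are unlabelled.

Let $\mathcal K=\{\emptyset\}$, and list all cheap cubes of generic vectors $\alpha(y)$. Their number is at most $(\Delta+1)^nN^D\le2^{1/p}$, because $1/p\ge(n\Delta)^5$.

**Lemma 6.2.** *Every objective $y$ satisfies the conditions of Lemma 4.2 with $\alpha=\alpha(y)$ and $W=\max_{x\in Z}y^Tx$.*

*Proof.* We have $y^TX(I)=W-\mathrm{loss}_\alpha(I)$ for all $I$, which gives (i).

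For (ii), let $\theta=\theta(\alpha)>0$, and let $x=\sum_jt_jg_j\in T$, with $t\in[0,1]^N$, have value at least $W-\theta$. We must show that $x$ is a vertex.

Put $\lambda_j=1-t_j$ for $j\in I(\alpha)$ and $\lambda_j=t_j$ otherwise. Then $\sum_j\lambda_j|\alpha_j|=W-y^Tx\le\theta$, so $\|\lambda\|_1\le2D$ by Lemma 4.1(a).

Let $I=\{j:t_j>1/2\}$, and let $r$ be $t$ minus the incidence vector of $I$. Then $|r_j|\le\min\{1/2,\lambda_j\}$, and $\sum_jr_jg_j=x-X(I)$ is an integer vector. By (6.1), $x=X(I)$. Hence $\mathrm{loss}_\alpha(I)\le\theta$, and Lemma 4.1(b) gives an objective $y+\delta$ whose only maximizer over $Z$ is $x$.

For (iii), take $\tilde y$ close to $y$ with $\alpha(\tilde y)$ generic. A good family $\mathcal H$ contains a member $I$ of a cheap cube of $\alpha(\tilde y)$. By Lemma 4.1(b), $X(I)$ is a vertex with label $I$. By Lemma 4.1(c), its value is at least $W-\theta(\alpha)$. ∎

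*Proof of Theorem 1.3.* Only vertices of $Z$ are deleted, so $S(\mathcal H)$ is the set of all integer points of its convex hull. It contains $\mathbf 0$, which is the only maximizer of $-\mathbf 1$.

For $c=\mathbf 1$ we have $I(c)=[N]$ and $\theta(\alpha(c))>0$. By Lemma 4.2, if $\mathcal H$ is good, every optimal point has a label with at least $N-2D\ge N/2$ elements.

Consider a deterministic algorithm with fewer than $N/(8D)$ calls, and append a call at its output. By Lemma 4.3, with probability $1-o(1)$ the family $\mathcal H$ is good and, for every $r$, the label of the $r$th hit has at most $4D(r-1)<N/2$ elements. In this event the output is not optimal. Averaging over random bits extends the conclusion to randomized algorithms. Finally, $N/(8D)=\Omega(n\Delta/D^6)$. ∎

## 7. Conclusions

For $n^3\le U\le2^{n^{1/4}}$ and objective coefficients bounded by a polynomial in $U$, the randomized oracle complexity of (1.1) is $\sqrt n\,U$ up to powers of $\log U$. In high dimension, a nearly linear dependence on the side lengths remains necessary when $S$ consists of all integer points of a polytope.

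The boxes used for Theorem 1.1 have one side longer than the others. For the cube $[0,\Delta]^n$, in the range of Theorem 1.3, our bounds are $n\Delta$ and $n^{3/2}\Delta$ up to logarithmic factors, both for general sets and for the integer points of polytopes. We do not close this gap. We also do not know whether a deterministic algorithm can attain the bound of Theorem 1.2.

## Appendix

*Proof of Lemma 3.1.* Call a vertex $\eta$-*optimal* if its value is within $\eta$ of the optimum. Fix a time $t$ on one of the segments. The components of $y=y(t)$ are independent and have densities at most $1/(2\varepsilon)$.

Three distinct vertices are not collinear, so their projections to some pair of coordinates $i,j$ are not collinear. Condition on the other components of $y$. The best value among the points of $S$ with a given projection $(\beta,\gamma)$ is $\beta y_i+\gamma y_j$ plus a constant. If three given noncollinear projections all come from $\eta$-optimal points, then $(y_i,y_j)$ lies in a fixed parallelogram. Its area is at most $4\eta^2$, since the relevant determinant is a nonzero integer. Therefore

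$$\Pr[\text{three vertices are }\eta\text{-optimal}]\le n^2(U+1)^6(\eta/\varepsilon)^2.$$

The same argument with one coordinate gives

$$\Pr[\text{two vertices are }\eta\text{-optimal}]\le n(U+1)^2\eta/\varepsilon.$$

Put $\eta=4CU/q$. Apply the first estimate at all times which are multiples of $1/q$, and the second at the three corners. The total probability of these events is $(UC)^{O(1)}/q$.

Suppose that none of them occurs, and let $\|\xi''-\xi\|_\infty\le1/q$. Each point of the path for $\xi''$ is within $4C/q$, in the maximum norm, of one of the points just examined. For a corner, we use the corresponding corner. Vertices optimal at the former point are $\eta$-optimal at the latter. So the path for $\xi''$ is in general position. Letting $q\to\infty$ proves the first assertion.

In general position, two vertices tied for the optimum have different slopes along the segment. Otherwise their tie would extend to a corner or to a point with a third optimal vertex. Hence the sequence of optimal vertices is unchanged by small perturbations. It is therefore constant as $\xi''$ moves from $\xi$ to $\xi'$. A sufficiently large fixed power of $UC$ serves as $q$. ∎

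*Proof of Lemma 5.1.* By Hoeffding's inequality, (G1) fails with probability at most $2N^2\exp(-m/(800D^2))$. This is $o(1)$, since $m/D^2=\Omega(\sqrt n)$ and $\log N=O(n^{1/4})$.

Let $(g,b)$ be distributed as $(g_j,b_j)$, and write $g(i)$ for the $i$th component of $g$. Fix $y\in K$. Given the other components of $g$, changing the sign of $g(i)$ affects the event $g^Ty>b$ for at most one of the $B$ values of $b$. Thus

$$\left|\mathbb E\left[g(i)\cdot1_{\{g^Ty>b\}}\right]\right|\le\frac1{2B}.$$

Next, $\mathbb E(g^Ty)^4\le3\|y\|^4$. If $\|y\|\ge4B$, the Paley–Zygmund inequality and symmetry give

$$\Pr[g^Ty>b]\ge\Pr[g^Ty>\|y\|/2]\ge3/32.$$

To make these estimates uniform in $y$, we use the inequality of Vapnik and Chervonenkis [14]. Suppose that a family of events has at most $\Pi$ traces on any $2N$ points and that $N\gamma^2\ge2$. Then, except with probability $4\Pi\exp(-N\gamma^2/8)$, the frequency of every event of the family in $N$ independent trials is within $\gamma$ of its probability.

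Take the events $\{g^Ty>b\}$ and their intersections with the events $\{g(i)=1\}$ and $\{g(i)=-1\}$. Homogeneous halfspaces in $\mathbb R^{m+1}$ have VC dimension $m+1$, so $\Pi\le(2m+1)(2N+1)^{m+1}$. Let $\gamma=1/(8B)$. Then $N\gamma^2=\Omega(n^{3/2})$ and $\log\Pi=O(n^{5/4})$, so the exceptional probability is $o(1)$. Outside the exceptional event,

$$\|X(I(y))\|_\infty\le N\left(\frac1{2B}+2\gamma\right)=\frac34\Delta$$

for all $y\in K$. Also, $|I(y)|\ge(3/32-\gamma)N\ge N/12$ whenever $\|y\|\ge4B$. ∎

*Proof of Lemma 6.1.* Divide the $n_1$ coordinates into $w$ groups of size $s=180D^2$. A *candidate* is a binary vector with exactly one 1 in each group. Two candidates are *close* if their inner product is at least $D$. The fraction of the $s^w$ candidates which are close to a given one is at most

$$\binom wDs^{-D}\le(e/6)^D\le2^{-D}.$$

Call a nonzero integer vector $u$ *short* if $\|u\|_1\le8D^3$. There are at most $V=(2n_1+1)^{8D^3}\le s^{24D^3}$ short vectors.

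Choose a prime $M\in[4V,8V]$ and a uniformly random $h\in\{0,\dots,M-1\}^{n_1}$. Independently, mark each candidate with probability $\rho=2^DM/(4s^w)\le1$. A candidate $f$ is *selected* if it is marked and $h^Tf\equiv0\pmod M$. A selected candidate *survives* if no other selected candidate is close to it and no short $u$ satisfies $h^Tu\equiv0\pmod M$.

Two distinct candidates are linearly independent modulo $M$. So are a candidate and a short vector, because the latter is nonzero modulo $M$ and has fewer than $w$ nonzero components. Hence, given that $f$ is selected, it fails to survive with probability at most

$$2^{-D}s^w\rho/M+V/M\le1/2.$$

The expected number of survivors is therefore at least $s^w\rho/(2M)=2^{D-3}$. Fix an outcome with at least this many survivors. On them, $h^Tf$ takes only the values $0,M,\dots,(w-1)M$. Since $2^{D-3}/w\ge\Delta$, we can choose survivors $g_1,\dots,g_\Delta$ with a common value $h^Tg_j=\beta$. Their pairwise inner products are less than $D$.

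Now let $r$ satisfy the hypotheses of (6.1), and put $u=\sum_jr_jg_j$. Since $u$ is an integer vector and $|r_j|\le1/2$, we have $|u_i-r_j|\ge|r_j|$ for all $i$ and $j$. Summing over the support of $g_j$ gives

$$w|r_j|\le\sum_{i\in\mathrm{supp}(g_j)}|u_i-r_j|\le\sum_{l\ne j}|r_l|\,g_j^Tg_l\le2D^2.$$

Consequently,

$$\|u\|_1\le\|u\|^2\le w\sum_jr_j^2+D\|r\|_1^2\le4D^3+4D^3.$$

So $u$ is zero or short.

In each of the $w$ groups, the components of $u$ sum to the same integer $\sum_jr_j$. Since $\|u\|_1<w$, this integer is zero. Then $h^Tu=\beta\sum_jr_j=0$, so $u$ is not short. Thus $u=\mathbf 0$. ∎

## References

[1] Basu, A. Complexity of optimizing over the integers. arXiv:2110.06172 (2021)

[2] Black, A.E. Small shadows of lattice polytopes. *Proc. SODA*, 1669–1679 (2023)

[3] Black, A.E. Monotone diameters of lattice polytopes. arXiv:2609.08647 (2026)

[4] Black, A.E., and Criado, F. Random shadows of fixed polytopes. arXiv:2406.06936 (2024)

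[5] Bonifas, N., and Dadush, D. Short paths on the Voronoi graph and the closest vector problem with preprocessing. arXiv:1412.6168 (2014)

[6] Chubanov, S. A generalized simplex method for integer problems given by verification oracles. *SIAM J. Optim.* **31**, 686–701 (2021)

[7] Dadush, D., and Hähnle, N. On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.* (2016); arXiv:1412.6705

[8] Del Pia, A., and Michini, C. Short simplex paths in lattice polytopes. *Discrete Comput. Geom.* **67**, 503–524 (2022)

[9] Deza, A., Pournin, L., and Sukegawa, N. The diameter of lattice zonotopes. *Proc. Amer. Math. Soc.* **148**, 3507–3516 (2020)

[10] Fuchs, J.-J. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* **50**, 1341–1344 (2004)

[11] Kalai, A., and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71**, 291–307 (2005)

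[12] Mulmuley, K., Vazirani, U.V., and Vazirani, V.V. Matching is as easy as matrix inversion. *Combinatorica* **7**, 105–113 (1987)

[13] Schulz, A.S. On the relative complexity of 15 problems related to 0/1-integer programming. In: *Research Trends in Combinatorial Optimization*, Springer, 399–428 (2009)

[14] Vapnik, V.N., and Chervonenkis, A.Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280 (1971)

[15] Vempala, S.S. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215 (2026)
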